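\documentclass[11pt,twoside]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\bbn{{\mathbb N}}
\def\bbr{{\mathbb R}}
\def\bbh{{\mathbb H}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\s{\sigma}
\def\vp{\varphi}
\def\la{\lambda}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}{Example}

\title{On a short proof of Paulauskas' upper bounds for stable measures of small balls%
\footnote{\textit{MSC subject classifications}. Primary 60B11, 60E07.
\textit{Key words and phrases}. Small deviations, stable laws, Hilbert space.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Paulauskas' upper bounds for small ball probabilities for two classes of symmetric stable measures on $l_2$: those with independent coordinates and the sub-Gaussian ones. All six bounds are obtained, with explicit constants, from one inequality for a finite product. In the two bounds for cubes a misprinted normalization is corrected; the printed version is also proved for every exponent $\a$ for which it is true.
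\end{abstract}

\section{Introduction}

The estimates considered in this note go back to the preprint \cite{HJ} of J.~Hoffmann-J{\o}rgensen on Gaussian measures of small balls, much of which later entered \cite{HSD}. In 1977 V.~Paulauskas carried them over to two classes of stable measures, and in 2009 he made this work generally available in \cite{P}. (We know the content of \cite{HJ} through \cite{P}.) The main result of \cite{P}, Proposition~1, consists of four upper bounds for a measure with independent coordinates. Its Proposition~3 adds two bounds for a sub-Gaussian measure. They hold at a fixed radius, with constants depending only on the exponent and the first weight. Later work is mostly asymptotic. Lifshits \cite{L} found exact asymptotics for series whose terms have finite variance. Aurzada \cite{A1} found logarithmic asymptotics which cover stable sequences, and in \cite{A2} he gave a very short argument for geometric weights. These results do not contain the bounds of \cite{P}, and we know of no proof of those bounds other than the original one.

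That proof projects the measure to $\bbr^n$ and replaces the density by its maximum. We keep this step. The rest of the original proof is a calculation made separately for each bound. The logarithm of the estimate is expanded, for balls by means of gamma functions and Stirling's formula. A sum is compared with an integral by the rectangle or the trapezoid rule, and the other terms are rewritten as integrals too. The result is integrated by parts, and only then is the condition linking $n$ with the radius applied.

Here this calculation is avoided by applying the condition first. After a change of scale it says that the projected set fits into a unit cube, or into a ball of radius $\sqrt{n/2\pi}$. What is left is a volume which does not involve the weights, and a product which does not involve the set. The product is the same in all cases, and its logarithm is exactly the integral of a counting function. The volume is bounded directly from $\int e^{-\pi|z|^2}dz=1$. Neither the formula for the volume of a ball nor Stirling's formula is needed.

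The tools themselves are classical. Counting functions are used in this way in Jensen's formula and in the study of the entropy of ellipsoids (see \cite{M}, \cite{Al}). The convex case is an instance of Chebyshev's integral inequality. The estimates \eqref{vol} and \eqref{lap} are crude forms of Laplace's method, familiar from proofs of Stirling's formula.

The next section contains the proofs and two examples, on which the proofs do not depend. The first example explains the correction of a misprint in \cite{P}. The second explains why the lower bounds of \cite{P} are not reproved.

\section{Results}

We work in $\bbh=l_2$ and put $S_\e(a)=\{x:\|x-a\|\le\e\}$ and $D_\e(a)=\{x:\sup_i|x_i-a_i|\le\e\}$. In $\bbr^n$ the Euclidean norm is $|\cdot|$, and $V_n(r)=r^nV_n(1)$ is the volume of a ball of radius $r$. The integer and fractional parts of $x$ are $\lfloor x\rfloor$ and $\{x\}$.

Everywhere $0<\a\le2$, the sequence $\la_1\ge\la_2\ge\dots>0$ is summable, and $\s$ is a positive, differentiable, non-increasing function on $[1,\infty)$. We put $w=-\s'/\s\ge0$. Since $\log\s$ is monotone and everywhere differentiable, $\int_s^tw(x)\,dx=\log(\s(s)/\s(t))$. In both propositions
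\[
\theta=1,\quad\text{and if $\log\s$ is convex one may also take }\theta=\tfrac12 .
\]

Consider first the stable measure $\mu$ with the characteristic function (ch.f.)
\[
\widehat\mu(y)=\exp\Bigl\{-\frac12\sum_{i=1}^\infty\la_i|y_i|^\a\Bigr\},
\]
and suppose that $\s(i)\le\la_i^{1/\a}$ for all $i\in\bbn$. Let $p_\a$ be the density with the ch.f. $e^{-|t|^\a/2}$. By the inversion formula its maximum is $p=p_\a(0)$. Put
\[
\vp(x)=\frac{2p}{\s(x)},\qquad \Psi(x)=\frac{\sqrt{2\pi}\,p}{\s(x)\sqrt x}
\]
(the number $\sqrt{2\pi}\,p$ is the constant $C_0(\a)$ of \cite{P}), and
\begin{equation}\label{HK}
\begin{aligned}
H(y)&=\int_1^y\frac{x\vp'(x)}{\vp(x)}\,dx=\int_1^yxw(x)\,dx,\\
K(y)&=\int_1^y\frac{x\Psi'(x)}{\Psi(x)}\,dx=H(y)-\frac{y-1}2 .
\end{aligned}
\end{equation}

\begin{prop}\label{p1}
For all $\e>0$, $n\in\bbn$ and $a\in\bbh$,
\begin{align}
\mu(D_\e(a))&\le(\e\vp(1))^{-\theta}e^{-H(n)}&&\text{if }\ \e\vp(n)\le1,\label{cube}\\
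\mu(S_\e(a))&\le2\,n^{(\theta-1)/2}(\e\Psi(1))^{-\theta}e^{-K(n)}&&\text{if }\ \e\Psi(n)\le1.\label{ball}
\end{align}
\end{prop}

\begin{proof}
Under $\mu$ the coordinates $x_i$ are independent, with densities at most $p/\s(i)$. Hence the vector $Z=(x_1,\dots,x_n)\,p/\s(n)$ has a density at most
\[
R_n=\prod_{i=1}^n\frac{\s(n)}{\s(i)} .
\]
On $D_\e(a)$ this vector lies in a fixed cube of side $\e\vp(n)$, and on $S_\e(a)$ it lies in a fixed ball of radius $\e\Psi(n)\sqrt{n/2\pi}$. So, under the respective conditions,
\begin{equation}\label{red}
\mu(D_\e(a))\le R_n,\qquad \mu(S_\e(a))\le v_nR_n,\qquad\text{where } v_n=V_n\bigl(\sqrt{n/2\pi}\,\bigr).
\end{equation}

A point $x\in[1,n]$ belongs to exactly $\lfloor x\rfloor$ of the intervals $[i,n]$, $1\le i\le n$. Therefore
\[
-\log R_n=\sum_{i=1}^n\int_i^nw(x)\,dx=\int_1^n\lfloor x\rfloor w(x)\,dx=H(n)-\int_1^n\{x\}w(x)\,dx .
\]
The last integral is at most $\theta\int_1^nw(x)\,dx$. This is clear for $\theta=1$. If $\log\s$ is convex, then $w$ is non-increasing, so on an interval $[k,k+1]$ with midpoint $h$ we have $\int(x-h)w(x)\,dx\le w(h)\int(x-h)\,dx=0$, which is the claim for $\theta=\frac12$. Thus
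\begin{equation}\label{key}
R_n\le\bigl(\s(1)/\s(n)\bigr)^{\theta}e^{-H(n)} .
\end{equation}
If $\e\vp(n)\le1$, then $\s(1)/\s(n)\le1/(\e\vp(1))$, and \eqref{cube} follows.

The ball $\{z:\pi|z|^2\le u\}$ has volume $v_n(2u/n)^{n/2}$. We apply Fubini's theorem, keep only $u=n/2+s$ with $s\ge0$, and use $\log(1+t)\ge t-t^2/2$ for $t\ge0$:
\begin{equation}\label{vol}
\begin{aligned}
1=\int_{\bbr^n}e^{-\pi|z|^2}dz&=v_n\int_0^\infty e^{-u}\Bigl(\frac{2u}n\Bigr)^{n/2}du\\
&\ge v_ne^{-n/2}\int_0^\infty e^{-s^2/n}ds=v_ne^{-n/2}\,\frac{\sqrt{\pi n}}2 .
\end{aligned}
\end{equation}
Since $e<\pi$, this and \eqref{HK} give $v_ne^{-H(n)}\le2n^{-1/2}e^{-K(n)}$. If $\e\Psi(n)\le1$, then $\s(1)/\s(n)\le\sqrt n/(\e\Psi(1))$, and \eqref{ball} follows from \eqref{red} and \eqref{key}.
\end{proof}

\begin{remark}\label{r2}
Both $1/\vp(1)$ and $1/\Psi(1)$ are at most $\la_1^{1/\a}/(2p)$. So for $a=0$ and $\theta=1$ we get the estimates (2), (3) of \cite{P}, and for $\theta=\frac12$ the estimates (4), (5) there, with constants depending only on $\a$ and $\la_1$. Our $n$ is the integer called $\nu(\e)$ or $\eta(\e)$ in \cite{P}.

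The definition printed in \cite{P} has $\vp^*=(2p\s)^{-1}$ in place of $\vp$, although the proof there uses $\vp=2p/\s$. Both functions give the same $H$. If $2p\le1$, then $\vp\le\vp^*$, and Proposition~\ref{p1} implies the printed version as well. If $2p>1$ (for instance, $2p=4/\pi$ for $\a=1$), the two bounds for cubes are false with $\vp^*$; see Example~\ref{e1}. The bounds for balls are not affected.
\end{remark}

The inequalities \eqref{key} and \eqref{vol} do not refer to $\mu$, so they also serve for the second class of measures. Let $\nu$ be the sub-Gaussian stable measure with the ch.f.
\[
\widehat\nu(y)=\exp\Bigl\{-\frac12\Bigl(\sum_{i=1}^\infty\la_iy_i^2\Bigr)^{\a/2}\Bigr\}.
\]
This time suppose that $\s(i)\le\la_i^{1/2}$ for all $i\in\bbn$, and put
\[
\kappa(x)=\frac{(2x/\a)^{1/\a}}{x\,\s(x)},\qquad
L(y)=\int_1^y\frac{x\kappa'(x)}{\kappa(x)}\,dx=H(y)+\Bigl(\frac1\a-1\Bigr)(y-1).
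\]

\begin{prop}\label{p3}
For all $a\in\bbh$, $\e>0$ and $n\in\bbn$ such that $\e\kappa(n)\le1$,
\begin{equation}\label{sub}
\nu(S_\e(a))\le8\,n^{\theta(1-1/\a)-1/2}(\e\kappa(1))^{-\theta}e^{-L(n)} .
\end{equation}
\end{prop}

\begin{proof}
Let $m=n/\a\ge\frac12$ and $r=(2m)^{1/\a}$. Under $\nu$ the vector $(\la_i^{-1/2}x_i)_{i\le n}$ has the ch.f. $e^{-|t|^\a/2}$. Its density is therefore at most $(2\pi)^{-n}J$, where, by Fubini's theorem as in \eqref{vol},
\[
J=\int_{\bbr^n}e^{-|t|^\a/2}dt=V_n(r)\int_0^\infty e^{-u}(u/m)^m\,du .
\]
Substitute $u=(\sqrt m+s)^2$, $s\ge-\sqrt m$. Since $(1+s/\sqrt m)^{2m}\le e^{2s\sqrt m}$, the last integral is at most
\begin{equation}\label{lap}
e^{-m}\int_{-\sqrt m}^\infty2(\sqrt m+s)e^{-s^2}ds\le e^{-m}\bigl(2\sqrt{\pi m}+1\bigr)\le5\sqrt m\,e^{-m}.
\end{equation}
The vector $(x_1,\dots,x_n)/\s(n)$ has a density at most $(2\pi)^{-n}JR_n$, and on $S_\e(a)$ it lies in a fixed ball of radius $\e/\s(n)\le n/r$. By homogeneity, $(2\pi)^{-n}V_n(r)V_n(n/r)=v_n^2$. Hence \eqref{key} and \eqref{vol} give
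\[
\nu(S_\e(a))\le5\sqrt m\,e^{-m}v_n^2R_n\le
\frac{20\,e^{1-1/\a}}{\pi\sqrt{\a n}}\Bigl(\frac{\s(1)}{\s(n)}\Bigr)^{\theta}e^{-L(n)} .
\]
Finally, $\s(1)/\s(n)\le n^{1-1/\a}/(\e\kappa(1))$ and $\a^{-1/2}e^{1-1/\a}\le\sqrt{e/2}<2\pi/5$, which proves \eqref{sub}.
\end{proof}

\begin{remark}
We have $1/\kappa(1)\le\la_1^{1/2}$. The power of $n$ in \eqref{sub} is $-(2-\a)/(2\a)$ for $\theta=1$ and $-1/(2\a)$ for $\theta=\frac12$. So \eqref{sub} gives the estimates (12) and (13) of \cite{P}. Since the centre $a$ is arbitrary in both propositions, Remark~5 of \cite{P} is covered too.
\end{remark}

We finish with the two examples announced in the introduction.

\begin{example}\label{e1}
Fix $b>1$ and $t>0$. Let $\s(x)=b^{-x}$, $\la_i=b^{-\a i}$, $\e_n=tb^{-n}$, and write $c=2p$. Then $\log\s$ is linear and $R_n=b^{-n(n-1)/2}=b^{(n-1)/2}e^{-H(n)}$. The function $F(u)=\int_{-u}^up_\a(x)\,dx$ satisfies $F(u)=cu(1+O(u^2))$ as $u\to0$ and $1-F(u)=O(u^{-\a})$ as $u\to\infty$. Consequently
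\[
\mu(D_{\e_n}(0))=\prod_{j=1-n}^\infty F(tb^j)\asymp(ct)^nR_n\asymp(ct)^n\e_n^{-1/2}e^{-H(n)},
\]
where $\asymp$ means that the ratio lies between positive constants independent of $n$.

For $t=1/c$ we have $\e_n\vp(n)=1$, so \eqref{cube} with $\theta=\frac12$ is attained up to a constant factor. Now let $c>1$ and take $t=b=c$. Then $\e_n\vp^*(n)=1$, but $\mu(D_{\e_n}(0))$ exceeds $\e_n^{-1}e^{-H(n)}$ by a factor of order $c^{3n/2}$. Thus the correction in Remark~\ref{r2} is necessary.
\end{example}

\begin{example}
Proposition~6 of \cite{P} states two lower bounds for $\mu$ with $\a<2$, numbered (17) and (18) there. In them $\s$ is a majorant, $\s(i)\ge\la_i^{1/\a}$. In our notation (17) asserts that
\[
\mu(S_\e(0))\ge Cn^{-1/2}e^{-K(n)},\qquad 0<\e<1,
\]
whenever $\s(n)\sqrt{2n}\le C_3(\a)\e$ and the tail $\sum_{i>n}\la_i^{\beta/\a}$ is less than a fixed multiple of $\e^\beta$. Here $0<\beta<\a$, and $C>0$ depends on the weights only through $\la_1$.

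Take $\e=\frac12$, a large $n$, $\s(x)=n^{1/x-1}$ and $\la_i=\s(i)^\a$ for $i\le n$. Choose the remaining $\la_i\le\s(i)^\a$ so small that the tail condition holds. Then $\la_1=1$ and $\s(n)\le2/n$, so all the conditions are met. But $K(n)=\log^2n-(n-1)/2$, and the asserted lower bound tends to infinity with $n$. Reading the term $a(\a,n,\e)$ of \cite{P} with $\la_n$ in place of $n$, as the proof there suggests, changes this bound only by a power of $n$. So (17) is false as stated.

As for (18), its conditions (i) and (iii) together force $C_4(\a)>1$, where $C_4(\a)$ is a lower bound for the density $p_\a$ on $[-1,1]$. Since such a bound is at most $\frac12$, these conditions are never satisfied.
\end{example}

\end{document}
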